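# CerPPE: The Time–Sample Trade-off of Preference-based Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

In Preference-based Pure Exploration (PrePEx), a learner samples $K$ arms with $L$-dimensional rewards until it can name the arms that are undominated in the order of a given cone. The instance-optimal number of samples is known, but the computation needed to reach it is not. We determine this cost for *every* polyhedral ordering cone, up to absolute constants in the exponent. Suppose the learner may use $1+K^\gamma$ times the optimal number of samples, where $\gamma\in[-1,1]$. For Gaussian rewards with arbitrary correlations, the necessary and sufficient cost is $K^{\Theta(1+(1-\gamma)L)}$. For each fixed covariance, it is $K^{\Theta(1+\max\{-\gamma,0\}L)}$. At $\gamma=-1$, it is $K^{\Theta(L)}$ for every regular exponential family. The upper bounds are unconditional and come from one algorithm, CerPPE. The lower bounds apply to all algorithms and assume the non-uniform Exponential Time Hypothesis. Under that hypothesis, no choice of polyhedral cone or exponential family removes the exponential dependence on the number of objectives.

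## 1 Introduction

Clinical trials, hardware design and materials screening rely on costly experiments that report several outcomes at once. Choosing each experiment in the light of earlier ones can save many of them. But these choices must be computed, so a saving in experiments may have to be paid for in running time.

We study this exchange in fixed-confidence pure exploration for multi-armed bandits. For best-arm identification with scalar rewards there is no conflict: the optimal sample complexity is the value of a max–min problem that is cheap to solve (Garivier and Kaufmann, 2016).

**PrePEx: Motivation.** With several objectives, preferences are described by a cone, and the target is the set of Pareto optimal arms (Auer et al., 2016; Ararat and Tekin, 2023; Shukla and Basu, 2024). The max–min problem now has a combinatorial part, because a dominated arm becomes optimal only by escaping *all* Pareto arms at once. Applications typically have far more arms than objectives. The relevant question is therefore how the power of $K$ in the running time depends on $L$.

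**PrePEx: Related Works.** Elimination and confidence-bound methods are fast but do not match the instance-wise lower bound (Auer et al., 2016; Ararat and Tekin, 2023; Kone et al., 2023). Crépon et al. (2024) match it for the orthant and isotropic Gaussian noise, in time $O(K^{L+1})$ per round. Kone et al. (2025) handle correlations by posterior sampling; their proved stopping rule needs at least $1/\delta$ posterior draws at risk $\delta$. Xue et al. (2026) prove asymptotic optimality for general orders by solving the max–min problem at every round.

Das et al. (2025) propose FraPPE for general cones and report time $O(KL\min\{K,L\})$ for its optimisation step. Their programme takes an additional minimum over scalarisations and compares arms two at a time. It differs from the change-of-measure bound used here, and our Corollary 1 conditionally rules out computing the latter at that cost.

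Outside bandits, lower bounds of the form $n^{\Omega(d)}$ are known for several $d$-dimensional geometric problems (Giannopoulos et al., 2009). The closest is norm maximisation, where Knauer et al. (2013) separate fixed from variable accuracy. Kuroki et al. (2021) call for sample lower bounds against efficient algorithms in combinatorial pure exploration.

| Method | Cone | Rewards | Samples over optimum | Computation | Matching hardness |
|---|---|---|---|---|---|
| Crépon et al. (2024) | Orthant | Isotropic Gaussian | $\to1$ as $\delta\to0$ | $O(K^{L+1})$ per round | No |
| Kone et al. (2025) | Orthant | Gaussian | $\to1$ as $\delta\to0$ | $\Omega(1/\delta)$ draws | No |
| This paper | Every | Gaussian, any covariance | $1+K^\gamma$ | $K^{\Theta(1+(1-\gamma)L)}$ | Yes |
| This paper | Every | Gaussian, fixed covariance | $1+K^\gamma$ | $K^{\Theta(1+\max\{-\gamma,0\}L)}$ | Yes |
| This paper | Every | Exponential family | $1+1/K$ | $K^{\Theta(L)}$ | Yes |

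*Table 1: The cost of approaching the optimal sample complexity. All cones are polyhedral.*

**Contributions.** Extending a question of Crépon et al. (2024), Das et al. (2025) ask for a statistically optimal algorithm that is polynomial in $K$ and $L$ for general cones and rewards. We answer a quantitative version:

*For a given cone and reward model, how much computation does each level of sample efficiency require?*

(1) **An algorithm for every cone.** CerPPE has a finite-confidence guarantee for general cones, correlations and exponential families. For a fixed Gaussian covariance, it comes within a factor $1+\xi$ of the optimum with planning time $(1/\xi)^{O(L)}K^{O(1)}$.

(2) **Hardness for every cone and every reward model.** The factor $(1/\xi)^{\Theta(L)}$ is unavoidable, whichever cone and exponential family are fixed.

(3) **The cost of correlations.** Uniform sampling loses at most a factor $K$. For arbitrary covariances and any cone, improving this guarantee by a factor $K^\eta$ costs $K^{\Theta(1+\eta L)}$.

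In brief, *the number of objectives determines the computational exponent of optimal PrePEx up to a constant factor, whatever the shape of the cone.*

## 2 Problem Formulation: PrePEx with Bounded Computation

**Notations.** We write $[K]=\{1,\dots,K\}$, $s_+=\max\{s,0\}$ and $\gamma_-=\max\{-\gamma,0\}$. The Euclidean norm is $|\cdot|$, and the *mass* of $\omega\in\mathbb R_+^K$ is $|\omega|_1$. Constants hidden in exponents are absolute. Other hidden constants may depend on the cone, the reward model and $\gamma$. The symbol $\tilde O$ also hides polylogarithmic factors and factors polynomial in the bit length of the input covariance. For running times, it further hides factors polynomial in the bit length of an input mean or of the largest integer part of a reward.

**Problem Formulation.** An instance is a list of means $\mu=(\mu_1,\dots,\mu_K)\in\Theta^K$, with $K\ge2$ and $\Theta\subseteq\mathbb R^L$. Pulling arm $i$ returns an independent draw from a distribution $\nu_{\mu_i}$ with mean $\mu_i$. Put $d(x,y)=\mathrm{KL}(\nu_x\|\nu_y)$.

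**Definition 1 (Cone and Pareto Set).** A *preference cone* is a set $\mathcal C=\{x\in\mathbb R^L:Wx\ge0\}$, with $W$ rational, that has non-empty interior and contains no line. Arm $j$ *dominates* arm $i$ if $\mu_j-\mu_i\in\mathcal C\setminus\{0\}$. The Pareto set $\mathcal P(\mu)$ is the set of undominated arms.

**Assumption 1 (Reward Models).** One of the following holds.

- **(A)** $\nu_x=\mathcal N(x,\Sigma)$ and $\Theta=\mathbb R^L$, where the rational matrix $\Sigma\succ0$ is part of the input.
- **(B)** The same, with $\Sigma$ fixed in advance.
- **(C)** The $\nu_x$ form a fixed regular, minimal natural exponential family on $\mathbb R^L$. The set $\Theta$ is a full-dimensional rational polytope inside its open set of means, and $d$ is computable in polynomial time.

In each model $\nu_x$ has density proportional to $e^{\langle\theta(x),\cdot\rangle}$ with respect to a common measure. Model (C) includes multinomial rewards and products of Bernoulli or Poisson laws.

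**Lower Bound.** An algorithm with stopping time $\tau$ is *$\delta$-correct* if, on every instance, it stops with a wrong Pareto set with probability at most $\delta$. Call $\omega\in\mathbb R_+^K$ a *certificate* for $\mu$ if

$$\inf_{\lambda\in\Theta^K:\ \mathcal P(\lambda)\ne\mathcal P(\mu)}\ \sum_i\omega_i\,d(\mu_i,\lambda_i)\ \ge\ 1. \tag{1}$$

The *characteristic time* $T(\mu)$ is the least mass of a certificate. This is the usual max–min value, written as a covering programme as in Chen et al. (2017). We put $\bar T=\max\{T(\mu),1\}$.

Let $\sigma$ be an almost surely finite stopping time, $N_i(\sigma)$ the number of pulls of arm $i$ by then, and $\mathcal E$ an event determined by then. Kaufmann et al. (2016, Lemma 1) show that

$$\sum_i\mathbb E_\mu[N_i(\sigma)]\,d(\mu_i,\lambda_i)\ \ge\ \mathrm{kl}\big(\mathbb P_\mu(\mathcal E),\mathbb P_\lambda(\mathcal E)\big), \tag{2}$$

where $\mathrm{kl}$ is the binary relative entropy. Hence every $\delta$-correct algorithm has $\mathbb E_\mu[\tau]\ge T(\mu)\log(1/(2.4\delta))$.

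**From Lower Bound to Computational Cost.** Algorithms are randomised Turing machines that read rewards bit by bit. We take $\gamma$ rational and $\delta$ a power of $1/2$.

**Definition 2 (Exponent).** A $\delta$-correct algorithm has *overhead $K^\gamma$ and exponent $\alpha\ge0$* if, for all $K$, $\delta$ and $\mu$,

$$\mathbb E_\mu[\tau]\le(1+K^\gamma)\,\bar T\log(1/\delta)+\tilde O\big((K\bar T)^\alpha\big),$$

and its first $t$ rounds take $\tilde O\big(K^\alpha(t+\log(1/\delta))^2\big)$ steps. Let $\alpha^*(\gamma)$ be the infimum of the achievable exponents.

The additive term must be controlled, since otherwise any computation could be spread over a long initial sampling phase. The definition covers asymptotically optimal algorithms that converge at a polynomial rate. Indeed, by Young's inequality, an excess $(K\bar T)^b\log^{1-1/b}(1/\delta)$ with $b\ge1$ is at most $K^{-1}\log(1/\delta)+(K\bar T)^{b^2+b}$.

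The lower bounds use the **non-uniform Exponential Time Hypothesis (ETH)**: for some $c_*>0$, satisfiability of 3-CNF formulas with $N$ variables has no circuits of size $O(2^{c_*N})$.

**Theorem 1 (Time–Sample Trade-off).** *There are absolute constants $c,c'>0$ such that, for every preference cone in $\mathbb R^L$ and every $\gamma\in[-1,1]$,*

$$\begin{aligned}
\text{in model (A):}&\quad c(1-\gamma)L-1\ \le\ \alpha^*(\gamma)\ \le\ c'\big(1+(1-\gamma)L\big),\\
\text{in every model (B):}&\quad c\,\gamma_-L-1\ \le\ \alpha^*(\gamma)\ \le\ c'(1+\gamma_-L),\\
\text{in every model (C):}&\quad c\,\gamma_-L-1\ \le\ \alpha^*(\gamma)\ \le\ c'\big(1+(1-\gamma)L\big).
\end{aligned}$$

*The upper bounds are unconditional. The lower bounds assume non-uniform ETH, and $c$ depends only on $c_*$.*

In particular, $1+\alpha^*(-1)=\Theta(L)$ in all three models. A class of cones therefore has bounded exponents at overhead $1/K$ if and only if its dimensions are bounded.

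**Corollary 1 (Evaluating the Lower Bound).** *Assume non-uniform ETH, and fix any preference cone and any model (B) or (C). An algorithm that approximates $T(\mu)$ within a factor $1+1/K$ in time $\tilde O(K^\alpha)$ has $\alpha\ge cL-1$. The same holds for the infimum in (1) at a given $\omega$.*

Thus the exponent in the running time of Crépon et al. (2024) is optimal up to a constant factor.

## 3 Structural Reduction of the Optimisation Problem

We reduce the search for a nearly optimal certificate to an explicit linear programme. Proofs are in Appendix A.

### 3.1 Structure of the Alternative Set

**Lemma 1 (Regularity).** *After a rational linear change of coordinates, the following hold with a constant $B\ge1$. In model (A), $B$ depends only on $L$.*

1. *For $x,y\in\Theta$, both $|x-y|$ and $|\theta(x)-\theta(y)|$ are at most $B\sqrt{d(x,y)}$. Moreover, $\sqrt d$ is $B$-Lipschitz in each argument.*
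2. *If $X\sim\nu_x$, then $\mathbb E|X-x|^2\le B$.*
3. *For each $h>0$, some homothety of positive ratio maps the $h$-neighbourhood of $\Theta$ into $\Theta$ and moves its points by at most $Bh$.*

The next lemma is the cone version of Lemma 1 of Crépon et al. (2024).

**Lemma 2 (Removal and Addition).** *Let $\mathcal P=\mathcal P(\mu)$. The infimum in (1) is unchanged if it is taken over the set $\Lambda$ of all $\lambda\in\Theta^K$ that satisfy one of the following:*

- *(removal) $\lambda_j-\lambda_i\in\mathcal C$ for some distinct $i,j\in\mathcal P$;*
- *(addition) for some $i\notin\mathcal P$, we have $\lambda_j-\lambda_i\notin\operatorname{int}\mathcal C$ for all $j\in\mathcal P$.*

**Lemma 3 (Stability).** *If $\max_i|\mu_i-\mu_i'|\le h$, then $|T(\mu)^{-1/2}-T(\mu')^{-1/2}|\le Bh$.*

### 3.2 Structure of Nearly Optimal Certificates

Fix a rational overhead $\xi\in(0,K]$ and put $\varepsilon=c_0\min\{\xi,1\}$, where $c_0>0$ is a sufficiently small constant.

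Spreading mass of order $\xi T$ uniformly over the arms handles all alternatives that move an arm by more than about $\sqrt{K/(\xi T)}$. Displacements below $\varepsilon/\sqrt T$ hardly matter. The ratio of these two lengths sets the size of the programme. With a fixed covariance, we can also round a moving arm upwards in the cone order, which permits a much coarser net.

**Proposition 1 (Planner).** *Given a rational $\mu\in\Theta^K$ and a guess $T_0>0$, one can either compute a certificate for $\mu$ or report failure. If $T(\mu)\le T_0$, the output is a certificate of mass at most*

$$(1+\xi/4)\,T(\mu)+\xi T_0/8 .$$

*The running time is $\tilde O\big((K/\varepsilon)^{O(1)}G^{O(L)}\big)$, where $G=\sqrt{K/\xi}/\varepsilon$ in models (A) and (C), and $G=1/\varepsilon$ in model (B).*

## 4 Algorithm Design: Certified PrePEx

CerPPE separates estimation from verification, in the tradition of Kiefer and Sacks (1963) and Karnin (2016). Its stopping rule only checks that fresh data stay near the estimate for which a certificate was computed. It never evaluates the infimum in (1).

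**Algorithm 1: CerPPE (Certified Preference-based Pure Exploration)**

**Input:** $K,\delta,\xi$. For phases $m=1,2,\dots$:

1. **Estimate.** From fresh samples, compute a rational $\hat\mu\in\Theta^K$ such that $\max_i|\hat\mu_i-\mu_i|\le h_m:=\varepsilon2^{-m/2}/(4B)$ with probability at least $1-\varepsilon^24^{-m}$. Use coordinatewise medians of means, projected onto $\Theta$.
2. **Plan.** Run the planner on $\hat\mu$ for every $T_0\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $T_0\le2^{m+1}$. Let $\omega$ be the output of least mass. If there is none, or if $|\omega|_1>2^m$, start the next phase.
3. **Verify.** Put $\beta_m=\big(\log(1/\delta)+m+K/\varepsilon^3\big)/(1-\varepsilon)$. Draw $N_i=\lceil\beta_m\omega_i\rceil$ fresh samples of each arm $i$, with empirical mean $\tilde\mu_i$. Stop and recommend $\mathcal P(\hat\mu)$ if

$$\Big(\sum_iN_i|\tilde\mu_i-\hat\mu_i|^2\Big)^{1/2}\le\varepsilon\sqrt{\beta_m}/B. \tag{3}$$

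Finite precision suffices: the test may answer either way when the left side of (3) is between $0.9$ and $1$ times the right side.

**Theorem 2 (Sample and Computational Complexity).** *CerPPE is $\delta$-correct, and*

$$\mathbb E_\mu[\tau]\le(1+\xi)\max\{T(\mu),\varepsilon\}\log(1/\delta)+\tilde O\big((1+\xi)K\bar T/\varepsilon^3\big).$$

*Its first $t$ rounds take $\tilde O\big(t+\log(1/\delta)+(K/\varepsilon)^{O(1)}G^{O(L)}\big)$ steps.*

The proof is in Appendix B. With $\xi$ of order $1/\log\log(1/\delta)$, CerPPE is asymptotically optimal. In model (B), the power of $K$ in its running time then does not depend on $L$.

**Proof of the upper bounds in Theorem 1.** Take $\xi\in[K^\gamma/2,K^\gamma]$. The additive term is $\tilde O(K^4\bar T)$. In model (B), $G=O(K^{\gamma_-})$. Otherwise $G=O(K^{(1-\gamma)/2+\gamma_-})$, and $\gamma_-\le1-\gamma$. ∎

## 5 Computational Lower Bounds for Every Cone

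We begin with a problem that has few variables, each with a large range. A *list instance* for a matrix $A\in\mathbb Z^{k\times3k}$ consists of sets $S_1,\dots,S_{3k}\subseteq\{0,\dots,n\}$. It is *solvable* if $As=0$ for some $s\in\prod_lS_l$. It is *trivial* if some $S_l$ is empty or if $0\in\prod_lS_l$.

By sparsification (Impagliazzo et al., 2001) and splitting of variables (Tovey, 1984), non-uniform ETH also holds, with a smaller constant, for formulas with at most three literals per clause and at most three occurrences of each variable. We consider only such formulas.

**Lemma 4 (Lists and Linear Equations).** *Fix $k\ge1$. For each $N$ there are an integer $n=\Theta_k(2^{12N/k})$ and a matrix $A\in\mathbb Z^{k\times3k}$, with entries in $[-n,n]$, that have the following property. Every formula with $N$ variables can be turned, in time $n^{O(1)}$, into a list instance for $A$ that is solvable exactly when the formula is satisfiable.*

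We encode a solution as the position to which a dominated arm escapes. Near a face of codimension two, a translate of $-\mathcal C$ looks like a wedge, and a staircase of such wedges encodes one list. The linear equations need a second device.

- In model (A), a nearly singular covariance confines the escaping arm to a subspace.
- In a fixed model, we place a cloud of Pareto arms in its way. By homogeneity, the cost of displacing the cloud is a convex function of one linear form, which we can choose. A nearby twin for each cloud arm forces the learner to give that pair the intended weight.

**Proposition 2 (Hard Instances).** *Let $L\ge9$ and $k=\lfloor(L-3)/6\rfloor$, and take $n,A$ from Lemma 4 with $N$ large. Consider either of two cases:*

- *model (A), with $0\le\gamma<1$ and $K=\lceil n^{15/(1-\gamma)}\rceil$;*
- *model (B) or (C), with $-1\le\gamma<0$ and $K=\lceil n^{80/|\gamma|}\rceil$.*

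*Independently of the lists, one can choose a number $T_1\in[1,K^{O(1)}]$ and, for each arm, a menu of $K^{O(1)}$ means of norm $K^{O(1)}$. In the first case, one also chooses a covariance with $O(\log K)$ bits. Every non-trivial list instance then selects one index in each menu, in time $K^{O(1)}$, and the resulting $\mu$ satisfies*

$$\text{unsolvable}\ \Rightarrow\ T(\mu)\le T_1,\qquad \text{solvable}\ \Rightarrow\ T(\mu)\ge(1+10/K)(1+K^\gamma)\,T_1 .$$

A learner need not compute $T(\mu)$, but its stopping time reveals which of these cases holds.

**Lemma 5 (Simulation).** *In the setting of Proposition 2, an algorithm with overhead $K^\gamma$ and exponent $\alpha$ yields circuits of size $K^{O(\alpha+1)}$ that decide solvability.*

These three statements are proved in Appendices C–E.

**Proof of the lower bounds in Theorem 1.** Put $\eta=1-\gamma$ in the first case and $\eta=|\gamma|$ in the second. Lemmas 4 and 5 give satisfiability circuits of size $2^{O((\alpha+1)N/(\eta k))}$. Non-uniform ETH forces $\alpha+1$ to be at least an absolute multiple of $\eta k$, and $k\ge L/14$. In model (A) with $\gamma<0$, use $\alpha^*(\gamma)\ge\alpha^*(0)$ and halve $c$. In all remaining cases, including $L\le8$, the claim follows from $\alpha^*\ge0$ once $c\le1/16$. ∎

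**Proof of Corollary 1.** Use Proposition 2 with $\gamma=-1$. In the unsolvable case, Appendix D.3 constructs a certificate $\omega$ of mass at most $T_1$ that does not depend on the lists. The infimum in (1) at this $\omega$ is at least $1$ in the unsolvable case and at most $T_1/T(\mu)$ in the solvable case. So both quantities have a gap of at least $1+10/K$. By Lemmas 1 and 3, rounding $\omega$ and the menus to $O(\log K)$ bits leaves a gap larger than $(1+1/K)^2$. Hard-wire the rounded data and conclude as above. ∎

## 6 Discussions and Future Works

For Gaussian rewards and every polyhedral cone, Theorem 1 gives the trade-off between samples and computation over the whole range from overhead $1/K$ to overhead $K$. A fixed covariance allows any constant accuracy with a power of $K$ independent of $L$. Nearly singular covariances remove this possibility. At overhead $1/K$, the exponent is of order $L$ in every model.

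Several questions remain. In model (C), our bounds match only when $\gamma$ is negative and bounded away from zero. We have not optimised $c$ and $c'$, so the lower bounds say nothing about two or three objectives. The reductions use the faces of a polyhedral cone and do not cover smooth cones. Identifying all undominated mixtures of arms is a different task, whose exponent we leave open.

## References

- Adleman, L. (1978). Two theorems on random polynomial time. *FOCS*.
- Ararat, Ç. and Tekin, C. (2023). Vector optimization with stochastic bandit feedback. *AISTATS*.
- Auer, P., Chiang, C.-K., Ortner, R. and Drugan, M. (2016). Pareto front identification from stochastic bandit feedback. *AISTATS*.
- Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
- Chen, L., Gupta, A., Li, J., Qiao, M. and Wang, R. (2017). Nearly optimal sampling algorithms for combinatorial pure exploration. *COLT*.
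- Crépon, É., Garivier, A. and Koolen, W. (2024). Sequential learning of the Pareto front for multi-objective bandits. *AISTATS*.
- Das, U., Shukla, A. and Basu, D. (2025). FraPPE: Fast and efficient preference-based pure exploration. arXiv:2508.16487.
- Garivier, A. and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Giannopoulos, P., Knauer, C., Rote, G. and Werner, D. (2009). The parameterized complexity of some geometric problems in unbounded dimension. arXiv:0906.3469.
- Impagliazzo, R., Paturi, R. and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*
- Karnin, Z. (2016). Verification based solution for structured MAB problems. *NeurIPS*.
- Kaufmann, E., Cappé, O. and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Kiefer, J. and Sacks, J. (1963). Asymptotically optimum sequential inference and design. *Ann. Math. Statist.*
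- Knauer, C., König, S. and Werner, D. (2013). Fixed parameter complexity and approximability of norm maximization. arXiv:1307.6414.
- Kone, C., Jourdan, M. and Kaufmann, E. (2025). Pareto set identification with posterior sampling. *AISTATS*.
- Kone, C., Kaufmann, E. and Richert, L. (2023). Adaptive algorithms for relaxed Pareto set identification. *NeurIPS*.
- Kuroki, Y., Honda, J. and Sugiyama, M. (2021). Combinatorial pure exploration with full-bandit feedback and beyond. arXiv:2012.15584.
- Pătraşcu, M. and Williams, R. (2010). On the possibility of faster SAT algorithms. *SODA*.
- Shukla, A. and Basu, D. (2024). Preference-based pure exploration. *NeurIPS*.
- Tovey, C. (1984). A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*
- Xue, B., Cheng, J., Wan, Y. and Qiu, S. (2026). When more objectives make identification easier: The role of preferences and feedback. arXiv:2610.18577.

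# Appendix

## A Structures of Alternatives and Certificates

### A.1 Proof of Lemma 1

For Gaussians, an $LDL^\top$ factorisation followed by scaling with powers of two gives $I/2\preceq\Sigma\preceq2I$. All three claims are then immediate.

In model (C), the eigenvalues of the covariances are bounded above and away from zero on the compact convex set $\Theta$. This gives claim 2. It also shows that $\theta$ is Lipschitz and that $d(x,y)$ is of exact order $|x-y|^2$. The gradients

$$\nabla_xd=\theta(x)-\theta(y),\qquad \nabla_yd=\mathrm{Cov}(\nu_y)^{-1}(y-x)$$

are $O(|x-y|)$, so $\sqrt d$ has bounded gradients off the diagonal. This gives claim 1.

For claim 3, let $\Theta$ contain the ball with centre $o$ and radius $r$. Map $x$ to $(1-s)x+so$, with $s=h/(h+r)$. If $x=y+u$ with $y\in\Theta$ and $|u|\le h$, the image is $(1-s)y+s(o+ru/h)\in\Theta$. The displacement is at most $h(1+\operatorname{diam}\Theta/r)$. ∎

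### A.2 Proof of Lemma 2

Suppose $\lambda\notin\Lambda$. Then each arm outside $\mathcal P$ is dominated by an arm of $\mathcal P$, and no arm of $\mathcal P$ dominates another one. By transitivity, $\mathcal P(\lambda)=\mathcal P$.

Conversely, take $\lambda\in\Lambda$ and a small $e\in\operatorname{int}\mathcal C$. For a removal, add $e$ to $\lambda_j$, so that $i\in\mathcal P$ is dominated. For an addition, add $e$ to $\lambda_i$, so that no arm of $\mathcal P$ dominates $i$. Every dominated arm is dominated by a Pareto arm, so in both cases the new Pareto set differs from $\mathcal P$. Lemma 1(3) returns the instance to $\Theta^K$ without changing the order. Let $e\to0$ and use the continuity of $d$. ∎

### A.3 Proof of Lemma 3

Put $D_\omega(\mu,\lambda)=(\sum_i\omega_id(\mu_i,\lambda_i))^{1/2}$. By Minkowski's inequality, moving all arms of one argument by at most $h$ changes $D_\omega$ by at most $Bh|\omega|_1^{1/2}$.

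By symmetry it suffices to show $T(\mu')^{-1/2}\ge T(\mu)^{-1/2}-Bh$, and we may assume $Bh\sqrt{T(\mu)}<1$. Let $\omega$ be an optimal certificate for $\mu$. Then $D_\omega(\mu,\mu')<1$, so $\mathcal P(\mu')=\mathcal P(\mu)$. Every alternative $\lambda$ has $D_\omega(\mu',\lambda)\ge1-Bh\sqrt{T(\mu)}$. Rescaling $\omega$ gives the claim. ∎

### A.4 Proof of Proposition 1

Put $h=\varepsilon/\sqrt{T_0}$ and $R=B\sqrt{8K/(\xi T_0)}$, rounded up to rationals within a factor of two. We construct a finite set $\mathcal F\subset\mathbb Q_+^K$ with two properties.

- **(P1)** For each $\lambda\in\Lambda$ with $\max_i|\lambda_i-\mu_i|\le R$, some $\rho\in\mathcal F$ has $\rho_i\le\sqrt{d(\mu_i,\lambda_i)}$ for all $i$.
- **(P2)** For each $\rho\in\mathcal F$, some $\lambda\in\Lambda$ has $\sqrt{d(\mu_i,\lambda_i)}\le(1+O(\varepsilon))\rho_i+O(h)$ for all $i$.

The planner minimises $|\omega|_1$ subject to $\omega\ge0$ and $\sum_i\omega_i\rho_i^2\ge1$ for all $\rho\in\mathcal F$. It reports failure if this programme is infeasible. Otherwise it adds $\xi T_0/(8K)\ge B^2/R^2$ to every coordinate.

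The output is a certificate. Indeed, (P1) handles the alternatives within distance $R$, and the added mass handles the others by Lemma 1(1).

Suppose $T(\mu)\le T_0$, and let $\omega^*$ be an optimal certificate. By (P2) and Minkowski's inequality, every $\rho\in\mathcal F$ satisfies

$$1\le(1+O(\varepsilon))\Big(\sum_i\omega_i^*\rho_i^2\Big)^{1/2}+O(h\sqrt{T_0}).$$

Hence $(1+O(\varepsilon))\omega^*$ is feasible, which gives the mass bound when $c_0$ is small. Linear programming takes polynomial time, so it remains to construct $\mathcal F$. Unspecified coordinates below are zero.

**Models (A) and (C).** For each arm $i$, cover $\mu_i+[-R,R]^L$ by $O(R/h)^L=O(G^L)$ closed cubes of diameter at most $h$. Keep the cubes that meet $\Theta$. For each such cube $Q$, pick $q\in Q\cap\Theta$ and a rational *price* between $(\sqrt{d(\mu_i,q)}-2Bh)_+$ and $(\sqrt{d(\mu_i,q)}-Bh)_+$. The price is a lower bound for $\sqrt{d(\mu_i,\cdot)}$ on $Q\cap\Theta$. Include the following vectors.

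- Take distinct $i,j\in\mathcal P$ and cubes $Q_i,Q_j$ of these arms such that $Q_j-Q_i$ meets $\mathcal C$. Let $\rho_i,\rho_j$ be their prices.
- Take $i\notin\mathcal P$ and a cube $Q_i$, and let $\rho_i$ be its price. For $j\in\mathcal P$, let $\rho_j$ be the least price of a cube $Q_j$ with $Q_j-Q_i\not\subseteq\operatorname{int}\mathcal C$. Omit the vector if some $j$ has no such cube.

This takes $O(K^2G^{2L})$ linear feasibility tests. Property (P1) follows by considering the cubes that contain the $\lambda_i$.

For (P2) in the first case, choose points of the two cubes whose difference lies in $\mathcal C$. In the second case, fix $\lambda_i\in Q_i$. For $j\in\mathcal P$, choose $x_j\in Q_i$ and $y_j\in Q_j$ with $y_j-x_j\notin\operatorname{int}\mathcal C$, and put $\lambda_j=y_j+\lambda_i-x_j$. In both cases leave the other arms at their means. All points are within $2h$ of $\Theta$. Lemma 1(3) moves them into $\Theta$ by $O(h)$ and preserves the removal or addition condition. Now (P2) follows from Lemma 1(1), with constants depending only on $B$.

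**Model (B).** Measure lengths in the Euclidean norm $\|x-y\|=\sqrt{d(x,y)}$, and put $R'=BR$. Let $\psi_{\mathcal C}(v)$ be the minimum of $\langle z,v\rangle$ over the inward unit facet normals $z$ of $\mathcal C$, for this inner product. Then $\psi_{\mathcal C}(v)_+$ is the distance from $v$ to the complement of $\operatorname{int}\mathcal C$, and $\psi_{\mathcal C}$ is non-decreasing along $\mathcal C$. Fix $e$ with $\psi_{\mathcal C}(e)\ge1$.

For distinct $i,j\in\mathcal P$, let $\Delta=\operatorname{dist}(\mu_j-\mu_i,\mathcal C)$. Include $(\rho_i,\rho_j)=(s,(\Delta-s-h)_+)$ for each multiple $s$ of $h$ in $[0,R']$. A removal moves the two arms by at least $\Delta$ in total, and every split of $\Delta$ is attainable. This gives (P1) and (P2) for removals.

For additions, put $r_{-1}=0$ and $r_l=h(1+\varepsilon)^l$, stopping at the first $r_l\ge R'$. For $i\notin\mathcal P$ and $l\ge0$, take an $\varepsilon r_l$-net, of size $O(1/\varepsilon)^L$, of the ball with centre $\mu_i$ and radius $r_l$. For each net point $y$, put $x=y+\varepsilon r_le$ and include

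$$\rho_i=r_{l-1},\qquad\rho_j=\psi_{\mathcal C}(\mu_j-x)_+\quad(j\in\mathcal P).$$

Moving arm $i$ to $x$, and each $j\in\mathcal P$ by $\rho_j$, gives an addition with $\|x-\mu_i\|\le(1+O(\varepsilon))\rho_i+O(h)$. This is (P2).

For (P1), take the least $l\ge0$ with $\|\lambda_i-\mu_i\|\le r_l$, and a net point $y$ within $\varepsilon r_l$ of $\lambda_i$. Then $\rho_i\le\|\lambda_i-\mu_i\|$ and $x-\lambda_i\in\mathcal C$. Hence $\rho_j\le\psi_{\mathcal C}(\mu_j-\lambda_i)_+\le\|\lambda_j-\mu_j\|$.

Rounding all entries down by at most $h$ preserves both properties. The size of $\mathcal F$ is $(K/\varepsilon)^{O(1)}O(1/\varepsilon)^L$. ∎

## B Sample Complexity of CerPPE: Proof of Theorem 2

**Correctness.** Condition on the history before a verification in phase $m$ with $\mathcal P(\hat\mu)\ne\mathcal P(\mu)$. Since $\omega$ is a certificate for $\hat\mu$, we have $J:=\sum_iN_id(\hat\mu_i,\mu_i)\ge\beta_m$. The log-likelihood ratio of $\hat\mu$ against $\mu$ on the fresh samples is

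$$J+\sum_iN_i\langle\theta(\hat\mu_i)-\theta(\mu_i),\ \tilde\mu_i-\hat\mu_i\rangle .$$

If (3) holds, then by Lemma 1(1) and Cauchy–Schwarz this is at least $J-\varepsilon\sqrt{J\beta_m}\ge(1-\varepsilon)\beta_m$. The likelihood ratio has mean one under $\mu$. By Markov's inequality, (3) has probability at most $e^{-(1-\varepsilon)\beta_m}\le\delta e^{-m}$. Summing over $m$ proves $\delta$-correctness.

**Planning.** If $T(\hat\mu)\le2^m$, some guess $T_0$ lies between $\max\{T(\hat\mu),\varepsilon\}$ and twice that value. Proposition 1 then gives

$$|\omega|_1\le(1+\xi/2)\max\{T(\hat\mu),\varepsilon\}. \tag{4}$$

Thus (4) holds whenever verification is reached. Verification is reached whenever the right side of (4) is at most $2^m$.

**Good phases.** Call a phase *good* if its estimate has accuracy $h_m$. Consider a good phase that reaches verification. Since $T(\hat\mu)\le2^m$, Lemma 3 gives $T(\hat\mu)\le(1+\varepsilon)^2T(\mu)$.

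We have $\sum_iN_i\le2^{m+1}\beta_m$, so $(\sum_iN_i|\mu_i-\hat\mu_i|^2)^{1/2}$ is at most $\sqrt2/4$ times the threshold in (3). Also $\mathbb E\sum_iN_i|\tilde\mu_i-\mu_i|^2\le BK$. The square root of this last sum therefore exceeds half the threshold with probability at most $4B^3K/(\varepsilon^2\beta_m)\le4B^3\varepsilon$. As $\sqrt2/4+1/2<0.9$, the algorithm stops with conditional probability at least $1-4B^3\varepsilon$. So the expected number of verifications in good phases is at most $1+O(\varepsilon)$.

**Leading term.** A verification costs at most $|\omega|_1\log(1/\delta)/(1-\varepsilon)$, plus a term free of $\delta$. Good phases contribute at most $(1+O(\varepsilon))(1+\xi/2)\max\{T(\mu),\varepsilon\}$ to the expected coefficient of $\log(1/\delta)$. The other phases contribute at most $\sum_m\varepsilon^24^{-m}2^m/(1-\varepsilon)\le2\varepsilon^2$. For small $c_0$, the total is at most $(1+\xi)\max\{T(\mu),\varepsilon\}$.

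**Remaining terms.** By Lemma 1(2), estimation needs $O(Kh_m^{-2}\log(K4^m/\varepsilon))$ samples. The cost of phase $m$ not yet counted is thus $O\big(2^mK\varepsilon^{-3}(m+\log(K/\varepsilon))\big)$.

Let $m_*$ be the first phase with $2^{m_*}\ge4(1+\xi)\bar T$. In a good phase $m\ge m_*$, Lemma 3 gives $T(\hat\mu)\le4\bar T$, so verification is reached. Each phase $m\ge m_*$ therefore stops with conditional probability at least $7/8$. Phase $m_*+j$ is reached with probability at most $8^{-j}$, and summing gives $\tilde O((1+\xi)K\bar T/\varepsilon^3)$.

**Running time.** Estimation in phase $m$ uses at least $2^m$ samples. So $t$ rounds contain $O(\log t)$ phases and $O(\log^2(t/\varepsilon))$ planner calls. The remaining work is nearly linear. ∎

## C From Formulas to Lists: Proof of Lemma 4

We pack vectors into integers without carries, as in reductions to $k$-SUM (Pătraşcu and Williams, 2010). Polynomial identities then let $k$ equations perform $k^2$ consistency checks.

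Split the variables into $k$ groups of size at most $\lceil N/k\rceil$. The *type* of a clause records the groups of its variables, so there are at most $(k+1)^3$ types. Distribute the clauses of each type evenly among $k$ clause groups. Index both kinds of groups by $0,\dots,k-1$. Variables of group $i$ then occur in clause group $j$ at most

$$b:=\big\lceil3\lceil N/k\rceil/k\big\rceil+3(k+1)^3=3N/k^2+O_k(1)$$

times. Encode the truth values of these occurrences as an integer $X_{ij}\in[0,2^b)$.

Call row $i$ of $X$ *admissible* if it comes from an assignment to variable group $i$. Call column $j$ *admissible* if its values satisfy all clauses of group $j$. The formula is satisfiable exactly when some matrix has all its rows and columns admissible.

Put $q=k^k2^b$ and $n=q^{4k}$. We use $3k$ unknowns.

- The unknown $R_i$ ranges over the numbers $\sum_jX_{ij}q^{i+j}$ given by admissible rows.
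- The unknown $C_j$ ranges over the numbers $\sum_iX'_{ij}q^{i+j}$ given by admissible columns.
- For $t\in[k]$, the unknown $Y_t$ ranges over the integers in $[0,n)$ whose base-$q$ digits $y_0,y_1,\dots$ satisfy $t^{k-1}y_\sigma=t^\sigma y_{2k+\sigma}$ for $0\le\sigma\le2k-2$.

All these lists can be enumerated in time $n^{O(1)}$. The $k$ equations are

$$Y_t=\sum_it^iR_i+q^{2k}\sum_jt^{k-1-j}C_j\qquad(t\in[k]).$$

Their coefficients are at most $n$ and depend only on $k$ and $N$. No carries occur on the right side, whose digits are

$$y_\sigma=\sum_{i+j=\sigma}t^iX_{ij},\qquad y_{2k+\sigma}=t^{k-1-\sigma}\sum_{i+j=\sigma}t^iX'_{ij}.$$

So the right side lies in the list of $Y_t$ exactly when $\sum_{i+j=\sigma}t^i(X_{ij}-X'_{ij})=0$ for all $\sigma$. These polynomials in $t$ have degree less than $k$. They vanish at all $t\in[k]$ if and only if $X=X'$. ∎

## D Hard Instances: Proof of Proposition 2

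Throughout, $n$ is large compared with all constants. We use the standard inner product in D.2 and a different fixed one in D.3. The tools of D.1 apply to either.

### D.1 Geometry Shared by All Cones

Let $\psi_{\mathcal C}(v)$ be the minimum of $\langle z,v\rangle$ over the inward unit facet normals of $\mathcal C$. Choose a two-dimensional face $E$ of $\mathcal C$, with extreme rays $e_1,e_2$. Let $Z$ be the set of normals of the facets that contain $E$. Put

$$U=E^\perp=\operatorname{span}Z,\qquad\psi(x)=\min_{z\in Z}\langle z,x\rangle,\qquad D=\{x\in U:\psi(x)\ge0\}.$$

The cone $D$ is the projection of $\mathcal C$ onto $U$. It has dimension $L-2$, contains no line, and has facet normals $Z$. Write $D^+$ for its dual cone in $U$. Fix $e\in U$ with $\psi(e)\ge1$, so that

$$\psi(v-\zeta e)\le\psi(v)-\zeta\qquad(\zeta\ge0). \tag{5}$$

Since $e_1,e_2$ are extreme rays, $\chi:=\min_\pm\operatorname{dist}(\pm(e_1-e_2),\mathcal C)$ is positive.

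The first lemma uses the face $E$ to make any configuration in $U$ pairwise incomparable.

**Lemma 6 (Lifting).** *For $p,R\ge1$ there are $v_1,\dots,v_p\in E$, of norm $O(pR)$, with the following property. Let $a_j\in U$ and $\mu_j\in a_j+\operatorname{span}E$ satisfy $|\mu_j-v_j|\le R$. Then*

1. *$\psi_{\mathcal C}(\mu_j-x)=\psi(a_j-x)$ whenever $|x|\le R$;*
2. *$\operatorname{dist}(\mu_j-\mu_i,\mathcal C)\ge R$ for $i\ne j$.*

*Proof.* Take $v_j=HR\big((p+j)e_1+(2p-j)e_2\big)$ with $H$ a large constant. A facet normal $z\notin Z$ is non-negative on $e_1,e_2$ and positive on one of them. So $\langle z,\mu_j-x\rangle\ge2R\ge\psi(a_j-x)$, which proves claim 1. Also $v_j-v_i=HR(j-i)(e_1-e_2)$, so the distance in claim 2 is at least $(H\chi-2)R$. ∎

**Lemma 7 (Independent Ridges).** *There are linearly independent normals $z_1,z_1',\dots,z_{3k},z_{3k}'\in Z$ such that, for each $l$, the facets of $D$ with normals $z_l,z_l'$ meet in a ridge, that is, a face of codimension two.*

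*Proof.* A bounded cross-section of $D^+$ is a polytope. Its vertices correspond to $Z$, and its edges to the ridges of $D$. We choose the pairs one at a time. Since $6k\le L-3$, the span $M$ of the earlier pairs has codimension at least three in $U$. It suffices to find an edge whose endpoints are independent modulo $M$.

Suppose there is none. Choose a linear form $\varphi$ that vanishes on $M$ and at no vertex outside $M$. The vertices with $\varphi>0$ induce a connected graph, because each has an increasing edge path to the face maximising $\varphi$, and that face has a connected graph. Adjacent vertices of this set are proportional modulo $M$, so the set spans at most one dimension modulo $M$. The same holds for $\varphi<0$. Thus $\dim(U/M)\le2$, a contradiction. ∎

**Lemma 8 (Blockers).** *Let $R_0\ge1$ and $|b|,|b'|\le R_0$. Consider a halfspace $\{\langle z,x\rangle<b\}$ with $z\in Z$, or a wedge $\{\langle z_l,x\rangle<b,\ \langle z'_l,x\rangle<b'\}$. On the ball $|x|\le R_0$, this set equals $\{x:\psi(a-x)>0\}$ for some $a\in U$ of norm $O(R_0)$. We call $a$ its blocker.*

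*Proof.* Choose $a_0\in U$ of norm $O(R_0)$ with $\langle z,a_0\rangle=b$ for the halfspace, or with $\langle z_l,a_0\rangle=b$ and $\langle z_l',a_0\rangle=b'$ for the wedge. Take $v$ in the relative interior of the corresponding facet or ridge. All other normals in $Z$ are positive on $v$. For $a=a_0+HR_0v$ with $H$ a large constant, they are positive on $a-x$ throughout the ball. ∎

**Encoding the lists.** Let $F$ be the set of $x\in\mathbb R^L$ for which some $s\in\prod_lS_l$ satisfies

$$\langle z_l,x\rangle\ge s_l/n^2\quad\text{and}\quad\langle z_l',x\rangle\ge-s_l/n^2\qquad\text{for all }l. \tag{6}$$

The complement of $F$ is the union, over $l$, of the following sets:

- the halfspace $\{\langle z_l,x\rangle<\min S_l/n^2\}$;
- the halfspace $\{\langle z_l',x\rangle<-\max S_l/n^2\}$;
- the wedges $\{\langle z_l,x\rangle<s'/n^2,\ \langle z_l',x\rangle<-s/n^2\}$, for consecutive elements $s<s'$ of $S_l$.

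Indeed, each of these sets is disjoint from $F$. If $x$ avoids them all, then (6) holds with $s_l$ the largest element of $S_l$ not exceeding $n^2\langle z_l,x\rangle$.

Repeating sets if necessary, we use exactly $3k(n+2)$ *list blockers*. Each has $O(n^2)$ possible positions. These are the only data that depend on the lists, which gives the menus of Proposition 2. Non-triviality implies $0\notin F$.

Put $g_t=\sum_lA_{tl}z_l$ for $t\in[k]$, so $|g_t|=O(n)$. Since $6k<\dim U$, we can fix $u_0$ in the interior of $D^+$ and outside the span of the $z_l,z'_l$.

**Lemma 9 (Gap).** *Every $x\in F$ has $\langle z_l+z_l',x\rangle\ge0$ for all $l$. Moreover:*

1. *If the instance is solvable, some $x^*\in F\cap U$ of norm $O(1/n)$ is orthogonal to $u_0$, to all $g_t$ and to all $z_l+z'_l$.*
2. *If it is unsolvable, every $x\in F$ has $\sum_l\langle z_l+z_l',x\rangle\ge n^{-4}$ or $\max_t|\langle g_t,x\rangle|\ge n^{-2}/2$.*

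*Proof.* Adding the inequalities (6) gives the first statement. Given a solution $s$, linear independence provides $x^*\in U$ of norm $O(1/n)$ with $\langle z_l,x^*\rangle=-\langle z_l',x^*\rangle=s_l/n^2$ and $\langle u_0,x^*\rangle=0$. This proves claim 1.

For claim 2, take $s$ as in (6) and suppose the sum is below $n^{-4}$. Then $|\langle z_l,x\rangle-s_l/n^2|\le n^{-4}$, so $\langle g_t,x\rangle=(As)_t/n^2+O(n^{-3})$. Some $(As)_t$ is a non-zero integer. ∎

### D.2 Arbitrary Covariance

Let $V$ be the subspace orthogonal to all $g_t$ and all $z_l+z_l'$. By Lemma 9, $x^*\in F\cap V$ in the solvable case, and $\operatorname{dist}(F,V)\ge n^{-5}$ in the unsolvable case.

Put $\zeta=n^{-6}$ and $\sigma^2=\zeta^2/(4K)$. With $\Pi$ the orthogonal projection onto $V$, choose a rational $\Sigma$ with $O(\log K)$ bits such that $\Pi+\sigma^2I\preceq\Sigma\preceq\Pi+2\sigma^2I$. Then

$$d(x,y)\ge\max\Big\{\frac{|x-y|^2}4,\ \frac{\operatorname{dist}(x-y,V)^2}{4\sigma^2}\Big\},\qquad d(0,x)\le\frac{|x|^2}2\ \text{ for }x\in V. \tag{7}$$

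Take the $p=3k(n+2)$ list blockers with $R_0=K$. Lift them to arms $\mu_j=a_j+v_j$, with $R$ a large constant multiple of $K$. Place the other $K-p$ arms, called *probes*, at the origin. The blockers are pairwise incomparable, and one of them dominates the probes because $0\notin F$. So the blockers form the Pareto set.

**Solvable case.** Moving a single probe to $x^*$ is an addition, and $d(0,x^*)\le1/2$. Every certificate gives each probe weight at least $2$. Hence $T(\mu)\ge2(K-p)\ge K$.

**Unsolvable case.** Give weight $4/\zeta^2$ to each blocker and $1/K$ to each probe. Suppose some $\lambda\in\Lambda$ costs less than $1$. By (7), each blocker moves by less than $\zeta$. By Lemma 6(2), $\lambda$ is not a removal, so it adds a probe at some point $x$.

Again by (7), $|x|\le2\sqrt K$ and $\operatorname{dist}(x,V)\le\zeta$. Since $\psi_{\mathcal C}$ is 1-Lipschitz, Lemma 6(1) gives $\psi(a_j-x)\le\zeta$ for every blocker. By (5), $x+\zeta e\in F$. But this point is within $O(\zeta)<n^{-5}$ of $V$, a contradiction. Hence

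$$T(\mu)\le4p/\zeta^2+1\le n^{14}=:T_1 .$$

Finally, $(1+10/K)(1+K^\gamma)T_1\le3K^\gamma n^{14}\le K$, as required. ∎

### D.3 A Fixed Reward Model

Fix $\mu^\circ\in\operatorname{int}\Theta$, and use the inner product with matrix $\frac12\mathrm{Cov}(\nu_{\mu^\circ})^{-1}$. Taylor's theorem gives, for small $x,y$,

$$d(\mu^\circ+x,\mu^\circ+y)=|x-y|^2\big(1+O(|x|+|y|)\big). \tag{8}$$

In Steps 1–5 we allow all means in $\mathbb R^L$ and use the cost $\sum_i\omega_i|\mu_i-\lambda_i|^2$. Step 6 returns to the true model.

**Step 1: Clouds.** Put $u_t=u_0+g_t/n^2$ for $t\in[k]$. These vectors are within $O(1/n)$ of $u_0$, so they stay in a fixed compact subset of the interior of $D^+$. Define

$$X=\{x\in U:\psi(x)\ge-1\},\qquad Q_t=\{a\in X:\langle u_t,a\rangle\le1\}\quad(0\le t\le k).$$

Since $X\subseteq D-e$, the polytopes $Q_t$ are uniformly bounded. For $x\in X$ we have $x+D\subseteq X$. Substituting $b=a-x$ and using homogeneity in dimension $L-2$ gives

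$$\int_{Q_t}\psi(a-x)_+^2\,da=\int_{b\in D:\ \langle u_t,b\rangle\le1-\langle u_t,x\rangle}\psi(b)^2\,db=\kappa_t\big(1-\langle u_t,x\rangle\big)_+^L,$$

where $\kappa_t=\Theta(1)$. The right side depends on $x$ through a single linear form, whatever the cone.

We discretise by Maurey's sampling argument (see Barron, 1993). Draw $n^{25}$ uniform points $a_j$ from $Q_t$, each with weight $w_j=\operatorname{vol}(Q_t)/(\kappa_tn^{25})=\Theta(n^{-25})$. With positive probability,

$$\Big|\sum_jw_j\,\psi(a_j-x)_+^2-\big(1-\langle u_t,x\rangle\big)_+^L\Big|\le n^{-12}\qquad\text{for all }x\in X. \tag{9}$$

Indeed, both terms vanish on $X\setminus Q_t$, and both are $O(1)$-Lipschitz on $Q_t$. At a fixed point of $Q_t$, Hoeffding's inequality bounds the probability of an error above $n^{-12}/2$ by $e^{-\Omega(n)}$. A union bound over an $n^{-13}$-net of $Q_t$, of size $n^{O(L)}$, proves (9). Fix one such *cloud* for each $t=0,\dots,k$.

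**Step 2: The escape cost.** Define

$$w_0=n^{-12},\qquad v=L\sum_{t=0}^ku_t+\sum_l(z_l+z_l'),\qquad o=-\frac v{2w_0}.$$

Then $v\in D^+$ and $|v|=\Theta(1)$, so $|o|=\Theta(n^{12})$. Moreover $o\notin X$, because $\langle v,\cdot\rangle\ge-\langle v,e\rangle=-O(1)$ on $X$. Put

$$f(x)=w_0|x-o|^2+\sum_{j\in\text{clouds}}w_j\,\psi(a_j-x)_+^2,\qquad f_0=w_0|o|^2+k+1 .$$

Let $\Phi(s)=(1-s)_+^L-1+Ls$. Expanding the square and using (9), we get for $x\in X$

$$f(x)=f_0+w_0|x|^2+\sum_{t=0}^k\Phi(\langle u_t,x\rangle)+\sum_l\langle z_l+z_l',x\rangle+O(n^{-12}).$$

We have $\Phi(s)\ge\min\{s^2,1\}$. This is clear for $s>1$. For $s\le1$ it is an equality at $L=2$ with right side $s^2$, and raising $L$ by one adds $s(1-(1-s)^L)\ge0$.

Now apply Lemma 9. If $|\langle g_t,x\rangle|\ge n^{-2}/2$, then $|\langle u_t,x\rangle|$ or $|\langle u_0,x\rangle|$ is at least $n^{-4}/4$. Therefore

$$\text{solvable: }\ f(x^*)\le f_0+O(n^{-12}),\qquad\text{unsolvable: }\ f\ge f_0+n^{-9}\ \text{ on }F\cap X. \tag{10}$$

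Set $\Gamma=f_0+n^{-10}=\Theta(n^{12})$.

**Step 3: The arms.** With $R_0=n^{13}$, take the list blockers, together with a blocker for $\{\langle z,x\rangle<-1\}$ for each $z\in Z$. Within the ball of radius $R_0$ in $U$, the unblocked points are exactly those of $F\cap X$. Give every blocker weight $w_j=n^{40}$.

Apply Lemma 6, with $R=n^{20}$, to all cloud points and blockers. Each point $a_j$ yields two *twin* arms,

$$a_j+v_j\quad\text{and}\quad a_j+v_j+\Delta_j(e_1-e_2)/\chi,\qquad\text{where }\Delta_j=2\sqrt{\Gamma/w_j}=O(n^{19}).$$

Both twins satisfy the hypothesis of Lemma 6. The least total displacement that makes them comparable is exactly $\Delta_j$.

Add one *probe* at $o$. It is dominated by a blocker, since $o\notin X$. So far there are at most $n^{26}<K$ arms. Fill up to $K$ with *padding* arms at $\mu_1-Kn^{30}e'$, where $\mu_1$ is a fixed cloud twin and $e'$ is a fixed vector with $\psi_{\mathcal C}(e')\ge1$. The Pareto set consists of the twins, and all means have norm at most $K^2$.

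Let $M=w_0+\sum_jw_j$, where the sum runs over cloud points and blockers. Then $M=\Theta(n^{41})$, and $M$ does not depend on the lists.

**Step 4: The unsolvable case.** Give weight $w_0$ to the probe, $w_j/2$ to each twin of $a_j$, and $n^{-40}/K$ to each padding arm. The mass is at most $M+n^{-40}$. We claim that every removal or addition costs at least $\Gamma$.

- A removal within a pair of twins costs at least $(w_j/2)\Delta_j^2/2=\Gamma$.
- Any other removal costs $\Omega(n^{-25}R^2)\ge\Gamma$, by Lemma 6(2).
- Adding a padding arm moves it and $\mu_1$ by at least $Kn^{30}$ in total. This costs at least $Kn^{20}/2\ge\Gamma$.

Suppose finally that the probe is added at $x$, at a cost below $\Gamma$. Then $|x-o|\le\sqrt{\Gamma/w_0}=O(n^{12})$. By Lemma 6(1), each twin of $a_j$ moves by at least $\psi(a_j-x)_+$. Replace $x$ by its projection onto $U$, which preserves these quantities and does not increase $|x-o|$. We obtain

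$$f(x)+n^{40}\sum_{j\in\text{blockers}}\psi(a_j-x)_+^2<\Gamma .$$

Put $\zeta=\sqrt{\Gamma/n^{40}}=O(n^{-14})$. By (5), the point $x'=x+\zeta e$ lies in $F\cap X$. Passing from $x$ to $x'$ does not increase the cloud terms of $f$. It increases $w_0|x-o|^2$ by $O(\zeta)$, because $w_0|x-o|=O(1)$. Thus $f(x')<f_0+n^{-10}+O(n^{-14})$, contradicting (10).

**Step 5: The solvable case.** Suppose that, under an allocation $\omega$, every removal or addition that moves each arm by at most $n^{20}$ costs at least $\Gamma$. Let $\omega_0$ be the weight of the probe and $\bar\omega_j$ the total weight of the twins of $a_j$.

Moving both twins by $\Delta_j/2$ achieves a removal at cost $\bar\omega_j\Gamma/w_j$. Hence $\bar\omega_j\ge w_j$ for every $j$.

Next, move the probe to $x^*\in F\cap X$, and move both twins of each cloud point by $\psi(a_j-x^*)_+$ against a minimising facet normal. This is an addition. Subtracting $f(x^*)$ from its cost and using (10) gives

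$$(\omega_0-w_0)|x^*-o|^2+\sum_{j\in\text{clouds}}(\bar\omega_j-w_j)\,\psi(a_j-x^*)_+^2\ \ge\ n^{-10}/2 .$$

Here $\psi(a_j-x^*)_+^2=O(1)$, while $|x^*-o|^2=\Theta(n^{24})$. Since $\bar\omega_j\ge w_j$ for all $j$, the left side is at most $(|\omega|_1-M)\,|x^*-o|^2$. Hence $|\omega|_1\ge M+n^{-35}$.

**Step 6: Return to the true model.** Use the means $\mu^\circ+h\mu_i$, with $h=K^{-4}$. They lie in $\Theta$, and the order is unchanged. Write alternatives as $\mu^\circ+h\lambda_i$.

If $|\lambda_i-\mu_i|\le K^2$ for all $i$, then by (8) the KL cost is $h^2(1+O(K^{-2}))$ times the quadratic cost. Otherwise some arm moves by more than $K^2$. Every weight of Step 4 is at least $K^{-3/2}$, so by Lemma 1(1) the KL cost under those weights is then $\Omega(h^2K^{5/2})\ge h^2\Gamma$.

In the unsolvable case, the weights of Step 4, multiplied by $(1+1/K)/(\Gamma h^2)$, are therefore a certificate. Hence

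$$T\le T_1:=\frac{(1+1/K)(M+n^{-40})}{\Gamma h^2}.$$

In the solvable case, the alternatives used in Step 5 lie in $\Theta^K$, and so

$$T\ge\frac{(1-1/K)(M+n^{-35})}{\Gamma h^2}.$$

We have $1/K\le K^\gamma\le n^{-80}$. The ratio of the two bounds is thus $1+\Omega(n^{-76})$, which exceeds $(1+10/K)(1+K^\gamma)$. Finally, $1\le T_1\le K^{O(1)}$. ∎

## E From Learners to Circuits: Proof of Lemma 5

Put $\eta=1/K$ and $T_2=(1+K^\gamma)T_1$. Choose $\delta\le\eta$ so that $\ell=\log(1/\delta)$ lies between $K$ and $K^{O(\alpha+1)}$, and so that the additive term of Definition 2 is at most $\eta\ell$ whenever $\bar T\le T_1$. Truncate the algorithm at $t_0=\lceil T_2\ell/\eta\rceil$ samples, and let $\tau'=\min\{\tau,t_0\}$.

In the unsolvable case, $\mathbb E[\tau']\le(1+\eta)T_2\ell$.

In the solvable case, we claim that $\mathbb E[\tau']\ge(1+5\eta)T_2\ell$. This is immediate if $\mathbb P_\mu(\tau>t_0)\ge2\eta$. Otherwise, the event that the algorithm stops by time $t_0$ and recommends $\mathcal P(\mu)$ has probability at least $1-3\eta$ under $\mu$, and at most $\delta$ under every alternative $\lambda$. By (2) and the inequality $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$,

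$$\sum_i\mathbb E_\mu[N_i(\tau')]\,d(\mu_i,\lambda_i)\ge(1-4\eta)\ell .$$

So the expected counts, divided by $(1-4\eta)\ell$, form a certificate. Hence

$$\mathbb E[\tau']\ge(1-4\eta)(1+10\eta)T_2\ell\ge(1+5\eta)T_2\ell .$$

Average $\tau'$ over independent runs and compare the average with $(1+3\eta)T_2\ell$. Since $\tau'\le2T_2\ell/\eta$, Hoeffding's inequality shows that $O(nK^4)$ runs bring the error probability below $2^{-3k(n+1)}/4$. There are at most $2^{3k(n+1)}$ list instances.

We now fix the randomness, following Adleman (1978). For each run, draw in advance the algorithm's coins and $t_0$ rewards for every entry of every menu. With probability at least $3/4$, all non-trivial list instances are decided correctly. By Chebyshev's inequality and a union bound, all these rewards have norm $K^{O(\alpha+1)}$ with probability at least $3/4$. Fix an outcome with both properties.

Each run then takes $K^{O(\alpha+1)}$ steps, and so reads at most that many bits of each reward. Hard-wire these bits, the coins, the comparison threshold and the inputs $K,\delta,\Sigma$. Given the lists, the circuit answers trivial instances directly. Otherwise it selects one reward table per arm and simulates the runs. Its size is $K^{O(\alpha+1)}$. ∎
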